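\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\X{\mathbf X}
\def\A{\mathbf A}
\def\B{\mathbf B}
\def\I{\mathbf I}
\def\x{\mathbf x}
\def\one{\mathbf 1}
\def\DPP{\mathrm{DPP}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\TV{d_{\mathrm{TV}}}

\title{Determinantal point processes\\ via rejection-free intermediate sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A determinantal point process (DPP) with expected size $s$ can be sampled by drawing an i.i.d.\ pool of rows, correcting the distribution of the pool by rejection, and running a DPP on the pool. We ask how much distortion the rejection step actually removes. We show that without it, a pool of expected size $r$ gives total variation error $O(s^{5/2}/r^2)$. Thus $O(s^{5/4}/\sqrt\epsilon)$ rows and one call to a sampler suffice for error $\epsilon$. The bound has no logarithmic factors and holds for every strongly Rayleigh distribution. Earlier reductions to a single call used pools of size $s^2$, or $s^{3/2}$ for spanning trees. We prove a matching lower bound for all schemes that weight the rows independently. We also compute the leading term of the distortion, which is a pairwise attraction given by the pair correlations of the target.
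\end{abstract}

\section{Introduction}

Determinantal point processes are a standard model of diverse subsets, with uses in data summarization, randomized linear algebra and graph algorithms. For $\X\in\R^{n\times d}$ with rows $\x_i^\top$, the distribution $\DPP(\X)$ on subsets of $[n]=\{1,\dots,n\}$ is
\[
\Pr(S)=\frac{\det(\X_S\X_S^\top)}{\det(\I+\X^\top\X)} .
\]
Its marginals are the ridge leverage scores $p_i=\x_i^\top(\I+\X^\top\X)^{-1}\x_i$, and its expected size is $s=\sum_ip_i\le d$.

\citet{Der19} showed that, after preprocessing, this distribution can be sampled in time independent of $n$. With exact scores and an oversampling factor $\lambda\approx2d$, his algorithm has three steps:
\begin{enumerate}
\item Draw a pool of $\mathrm{Poisson}(\lambda s)$ rows i.i.d.\ proportionally to $p_i$, and divide row $i$ by $\sqrt{(\lambda-1)p_i}$.
\item Accept the pool with a probability that depends on its determinant, and otherwise start again.
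\item Sample from the DPP of the pool.
\end{enumerate}
Step 2 turns the pool into a \emph{regularized} DPP (R-DPP), which makes the output exact. It is also the reason for the large value of $\lambda$. This suggests the following question.
\[
\textbf{Question:}\quad\text{how far from $\DPP(\X)$ is the output if step 2 is deleted?}
\]

The usual way to bound this distance is to show that the determinant of the pool concentrates. That approach stops at pools of size $s^{3/2}$ \citep{DPPR17,ALV22}. We find that the output remains accurate for much smaller pools. Writing $Q$ for its distribution, we prove:
\begin{enumerate}
\item the bound $\TV(Q,\DPP(\X))=O(\sqrt s/\lambda^2)$, so that a pool of size $O(s^{5/4}/\sqrt\epsilon)$ gives error $\epsilon$;
\item a matching lower bound, valid for any independent choice of row weights;
\item an expansion $Q(S)\approx\Pr(S)\,\big(1+\lambda^{-2}\bar H(S)\big)$ with an explicit quadratic function $\bar H$.
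\end{enumerate}
The first and third results hold for all strongly Rayleigh distributions.

Our analysis studies the density of $Q$ with respect to the target. We show that deleting one element from $S$ typically changes this density by a factor of $1+O(\lambda^{-2})$. The term of order $\lambda^{-1}$ cancels because the rows are rescaled with $\lambda-1$ in place of $\lambda$, as in the R-DPP construction. A Poincar\'e inequality then shows that the contributions of the $s$ elements add up to only $\sqrt s/\lambda^2$.

Section~\ref{s:background} reviews earlier work, and Section~\ref{s:main} states the results along with an application to random graphs. Section~\ref{s:eig} describes how marginals respond to reweighting. Sections~\ref{s:upper} and~\ref{s:lower} prove the upper and lower bounds. The expansion and the auxiliary lemmas are proven in the appendices.

\section{Background and related work}\label{s:background}

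We work in the following setting, which includes $\DPP(\X)$ and its common variants.

\medskip\noindent\textbf{Reweighting}\ \ For a distribution $\mu$ on subsets of $[n]$, let
\[
g(w)=\sum_S\mu(S)\,w^S,\qquad w^S=\prod_{i\in S}w_i,\qquad \rho_i=\frac{\partial_ig}{g}.
\]
If $w\ge0$ and $g(w)>0$, then $\mu_w(S)=\mu(S)w^S/g(w)$ is a distribution with marginals $w_i\rho_i(w)$. For $\mu=\DPP(\X)$ we have $\mu_w=\DPP(\mathrm{diag}(w)^{1/2}\X)$. We write $p_i=\rho_i(\one)$ and $s=\sum_ip_i$, and we discard all elements with $p_i=0$.

\medskip\noindent\textbf{Strongly Rayleigh distributions}\ \ A polynomial is \emph{stable} if it has no zero with all coordinates in the open upper half-plane, and $\mu$ is \emph{strongly Rayleigh} if $g$ is stable. Examples include DPPs with Hermitian kernels, $k$-DPPs, volume sampling and weighted random spanning trees \citep[see][]{BBL09}.

\subsection{Previous bounds on the pool size}

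Intermediate sampling was introduced for volume sampling by \citet{DWH18} and for DPPs by \citet{Der19}. \citet{DCV19} obtained exact samples from pools of size $O(s^2)$. \citet{AD20} replaced rejection by a Markov chain and covered all distributions with log-concave generating polynomials; see also \citet{ADVY22}.

The closest result to ours is due to \citet{DPPR17}, who build on \citet{Jan94}. They show that a random spanning tree of a random sparsifier with about $s^{3/2}$ edges is close in total variation to a random spanning tree of the original graph. Their proof goes through concentration of the tree count, for which $s^{3/2}$ edges are necessary. \citet{ALV22} discuss this barrier and pass it using a polylogarithmic number of adaptive rounds. Their method gives better asymptotic running times than ours. Our results determine what can be done in one round (Table~\ref{tab}).

\begin{table}[h]
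\centering
\begin{tabular}{r||l|l|l}
&target&pool size&correction\\\hline\hline
\citet{Der19}&DPP&$ds$&rejection\\
\citet{DCV19}&DPP&$s^2$&rejection\\
\citet{AD20}&log-concave&$s^2$&Markov chain\\
\citet{ALV22}&strongly Rayleigh&$s$&$\mathrm{polylog}(n)$ rounds\\
\citet{DPPR17}&spanning trees&$s^{3/2}$&none\\\hline
\textbf{this paper}&strongly Rayleigh&$s^{5/4}$&none
\end{tabular}
\caption{Pool sizes sufficient for a small constant error, up to constant and logarithmic factors. The rejection methods are exact.}\label{tab}
\end{table}

The factor $\lambda/(\lambda-1)$ also appears as a correction for the \emph{inversion bias} of a sketch \citep{DLDM21,NLLM25}. Our main lemma is an inversion bias estimate conditioned on the whole output set. Recently, \citet{JK26} studied DPPs on i.i.d.\ data through the convergence of their linear statistics, whereas we compare entire distributions.

\subsection{Negative dependence}\label{s:nd}

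We use the following facts from \citet{BBL09}. The strongly Rayleigh property is preserved by reweighting and by conditioning on $j\in S$. It implies
\begin{equation}\label{eq:neg}
\Pr(I\subseteq S)\le\prod_{i\in I}\Pr(i\in S)\qquad\text{for all }I\subseteq[n].
\end{equation}
In particular, each $\rho_i$ is nonincreasing in every coordinate on the positive orthant. We also need a form of the spectral gap bound of \citet{ALOV19}, derived in Appendix~\ref{a:sr}.

\begin{lemma}\label{l:poincare}
If $\mu$ is strongly Rayleigh, then for every $F:2^{[n]}\to\R$,
\[
\Var_\mu F\le\E_\mu\sum_{j\in S}\big(F(S)-F(S\setminus j)\big)^2 .
\]
\end{lemma}

\section{Main result}\label{s:main}

Algorithm~\ref{alg} allows estimates $l_i$ in place of the marginals. For $\mu=\DPP(\X)$ and $l=p$ it is equivalent to steps 1 and 3 above, since a DPP never selects two copies of one row.

\begin{algorithm}[h]
\caption{Rejection-free intermediate sampling}\label{alg}
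\begin{algorithmic}[1]
\STATE \textbf{input:} $\mu$, estimates $l_1,\dots,l_n>0$, oversampling factor $\lambda\ge2$
\STATE draw $\mathrm{Poisson}(\lambda\sum_il_i)$ indices i.i.d.\ proportionally to $l$, and let $N_i$ count the copies of $i$
\STATE set $\tilde w_i=N_i/((\lambda-1)l_i)$
\RETURN $S\sim\mu_{\tilde w}$ \quad(or $S=\emptyset$ if $g(\tilde w)=0$)
\end{algorithmic}
\end{algorithm}

The counts $N_i$ are independent $\mathrm{Poisson}(\lambda l_i)$ variables. Let $Q$ be the distribution of the output, and let $\TV(Q,\mu)=\frac12\sum_S|Q(S)-\mu(S)|$. Throughout, $C$ and $c_0$ denote positive absolute constants whose values may change between lines.

\begin{theorem}\label{t:upper}
Let $\mu$ be strongly Rayleigh, and suppose that $|p_i/l_i-1|\le\eta\le1$ for all $i$. Then
\[
\TV(Q,\mu)\le C\sqrt s\,\Big(\frac1{\lambda^2}+\frac\eta\lambda\Big).
\]
\end{theorem}

For $s\ge1$, error $\epsilon$ is therefore achieved with $\lambda=\Theta(s^{1/4}/\sqrt\epsilon)$ and $\eta=1/\lambda$. The pool then has expected size $O(s^{5/4}/\sqrt\epsilon)$. For $\DPP(\X)$ one may take $l_i=\x_i^\top(\I+\A)^{-1}\x_i$, where $(1-\eta)\X^\top\X\preceq\A\preceq(1+\eta)\X^\top\X$. The required accuracy is of order $\sqrt\epsilon/s^{1/4}$, compared to roughly $\epsilon/s$ in \citet{Der19}. The case $\eta=1$ covers arbitrary overestimates of the marginals, with $\lambda=O(\sqrt s/\epsilon)$.

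The next result shows that no other choice of sampling rates or rescaling improves on this pool size, even with full knowledge of $\X$. It covers Poisson pools, Bernoulli pools and randomized weights.

\begin{theorem}\label{t:lower}
For every integer $k\ge1$ and every $r\ge k$ there is a matrix $\X$ with $2k$ columns such that $\mu=\DPP(\X)$ has $s=6k/7$ and the following holds. If $w_1,\dots,w_n\ge0$ are independent and $\sum_i\Pr(w_i>0)\le r$, then
\[
\TV(\E\,\mu_w,\mu)\ge c_0\min\Big\{1,\frac{k^{5/2}}{r^2}\Big\}
\qquad\text{and}\qquad
\TV(\E\,\mu_w,\mu)\ge1-2e^{-c_0k^5/r^4}.
\]
\end{theorem}

Finally, we identify the distortion for each individual target. Define the pair repulsion coefficients
\[
\kappa_{jm}=1-\frac{\partial_j\partial_mg(\one)}{p_jp_m}\in[0,1].
\]
Thus $\kappa_{jm}=1-\Pr(j,m\in S)/(p_jp_m)$ for $j\neq m$, and $\kappa_{jj}=1$. Let
\[
H(S)=\sum_{\substack{j,m\in S\\ j<m}}\kappa_{jm}-\sum_{j\in S}\sum_{m=1}^n\kappa_{jm}p_m,\qquad \bar H=H-\E_\mu H .
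\]

\begin{theorem}\label{t:shape}
Let $\mu$ be strongly Rayleigh with $s\ge1$. If $l=p$ and $\beta=\sqrt s/\lambda^2\le1$, then
\[
\sum_S\Big|Q(S)-\mu(S)\Big(1+\frac{\bar H(S)}{\lambda^2}\Big)\Big|\le C\beta\,\big(\lambda^{-1/3}+\sqrt\beta\big).
\]
\end{theorem}

To leading order, the i.i.d.\ pool weakens the repulsion of each pair by $\kappa_{jm}/\lambda^2$. This is the effect that the R-DPP cancels.

\subsection*{Application: spanning trees of a random graph}

Place $\mathrm{Poisson}(r)$ independent uniformly random edges on $k$ vertices, and choose a uniform spanning tree of the resulting multigraph. This is Algorithm~\ref{alg} for the uniform distribution $\mu$ on labelled trees, with $\lambda=r/(k-1)$. We claim that if $k\to\infty$ and $r/k^{5/4}\to\infty$, then
\begin{equation}\label{eq:trees}
\TV(Q,\mu)=\frac{1+o(1)}{8\sqrt\pi}\cdot\frac{k^{5/2}}{r^2}.
\end{equation}
In particular, the tree is asymptotically uniform well before the number of spanning trees concentrates.

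Under $\mu$, an edge has probability $2/k$, two adjacent edges have probability $3/k^2$, and two disjoint edges have probability $4/k^2$. Hence $H=\frac14\sum_v\binom{\deg v}2$ up to an additive constant. By the Pr\"ufer bijection, $4H$ is, up to a constant, the number of pairs of equal letters in a uniform word of length $k-2$ over $[k]$. This count has variance $(1+o(1))k/2$ and is asymptotically normal \citep{Mor75}. So $\E_\mu|\bar H|=(1+o(1))\frac14\sqrt{k/\pi}$, and Theorem~\ref{t:shape} gives \eqref{eq:trees}.

\section{Eigenvalues of a reweighting}\label{s:eig}

For $\DPP(\X)$, changing the weights from $\one$ to $\one+x$ is governed by the spectrum of $\X^\top\mathrm{diag}(x)\X$ relative to $\I+\X^\top\X$. The theory of hyperbolic polynomials \citep{Gar59} provides such a spectrum for every strongly Rayleigh distribution. The following properties are standard, and we prove them in Appendix~\ref{a:sr}.

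\begin{lemma}\label{l:spec}
For each $x\in\R^n$ there are real numbers $\xi_1(x),\dots,\xi_n(x)$, and probability measures $\pi_j^x$ supported on them, such that
\[
g(\one-tx)=\prod_a(1-t\xi_a),\qquad
\rho_j(\one-tx)=p_j\int\frac{d\pi_j^x(\xi)}{1-t\xi},\qquad
\sum_jp_j\pi_j^x\le\sum_a\delta_{\xi_a}.
\]
Moreover, with $\|x\|_g=\max_a|\xi_a(x)|$:
\begin{enumerate}
\item[(i)] every $\xi_a(x)$ lies in the convex hull of $\{0,x_1,\dots,x_n\}$;
\item[(ii)] if $\alpha>0$ and $0\le x\le\alpha(\one+v)$ coordinatewise, then $\|x\|_g\le\alpha(1+\|v\|_g)$.
\end{enumerate}
\end{lemma}

Fix $j$, and let $b=-\nabla\rho_j(\one)/p_j$ and $\B=\nabla^2\rho_j(\one)/(2p_j)$. Comparing Taylor coefficients in $t$ gives
\begin{equation}\label{eq:moments}
b^\top x=\int\xi\,d\pi_j^x,\qquad x^\top\B x=\int\xi^2\,d\pi_j^x .
\end{equation}
So $\B$ is positive semidefinite, $|b^\top x|\le\|x\|_g$ and $x^\top\B x\le\|x\|_g^2$. Since $g$ is affine in each variable, $\rho_j(\one-te_m)/p_j=1+t\kappa_{jm}p_m/(1-tp_m)$. Together with (i), this yields
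\begin{equation}\label{eq:bB}
b_m=\kappa_{jm}p_m,\qquad \B_{mm}=\kappa_{jm}p_m^2,\qquad\sum_mb_m\le1 .
\end{equation}

We now apply this to the pool. Theorem~\ref{t:upper} is trivial if $s>\lambda^4$, so in this section and the next we assume $s\le\lambda^4$. Set
\[
\tau=\frac1{\lambda-1},\qquad c_m=\frac\tau{l_m},\qquad\theta=\tau^4,\qquad w=\tilde w+\theta\one,\qquad v=w-\one,\qquad\Xi=\|v\|_g .
\]
Then $\tilde w_m=c_mN_m$, $\lambda l_mc_m=1+\tau$ and $c_mp_m\le2\tau$. Also $1/\lambda\le\tau\le2/\lambda\le1$. The shift by $\theta$ keeps $g(w)$ positive and is used only in the analysis.

The next lemma is a concentration bound for hyperbolic eigenvalues; see \citet{SZ20} for earlier bounds of this kind. We prove it in Appendix~\ref{a:moment}.

\begin{lemma}\label{l:moment}
For every even $q\ge2$ we have $\E\,\Xi^q\le C_q\,s\,\tau^{q/2}$, where $C_q$ depends only on $q$.
\end{lemma}

For a random variable $\Phi$, write $\Phi=O_*(\alpha)$ if $(\E|\Phi|^q)^{1/q}\le C_q\alpha$ for every $q\ge1$. By H\"older's inequality, such bounds can be multiplied. Since $s\le16\tau^{-4}$, Lemma~\ref{l:moment} with $q\ge72$ gives
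\[
\Xi=O_*(\tau^{4/9}),\qquad\text{and hence}\qquad Y:=2+\theta^{-1}(2\Xi)^9=O_*(1).
\]
By Lemma~\ref{l:spec}(i), $1+\xi_a(v)\ge\theta$. Considering the cases $\Xi\le\frac12$ and $\Xi>\frac12$, we get $0<1/(1+\xi_a(v))\le Y$. Define $y_m=\rho_m(w)/p_m=\int(1+\xi)^{-1}d\pi_m^v$. Expanding $(1+\xi)^{-1}$ and using \eqref{eq:moments}, we obtain, for all $m$,
\begin{equation}\label{eq:y}
y_m\le Y,\qquad|y_m-1|\le Y\Xi,\qquad\big|y_j-1+b^\top v-v^\top\B v\big|\le Y\Xi^3 .
\end{equation}

\section{Distortion of Algorithm~\ref{alg}}\label{s:upper}

We use the following substitute for the density of $Q$ with respect to $\mu$:
\[
f(S)=\E\big[\tilde w^S/g(w)\big]>0,\qquad S\subseteq[n].
\]
Since $g(w)\ge g(\tilde w)$, we have $Q(S)\ge\mu(S)f(S)$. Also $g(w)-g(\tilde w)\le\theta\sum_m\partial_mg(w)$, so little mass is lost:
\begin{equation}\label{eq:mass}
0\le1-\E_\mu f=\E\Big[1-\frac{g(\tilde w)}{g(w)}\Big]\le\theta s\,\E Y\le\frac{Cs}{\lambda^4}.
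\end{equation}
For $j\in S$, define $D_j=D_j(S)$ and $R_j=R_j(S)$ by
\begin{equation}\label{eq:DR}
D_j=\sum_m\kappa_{jm}\frac{p_m}{l_m}\big(\one_{[m\in S\setminus j]}-p_m\big),\qquad
\frac{f(S\setminus j)}{f(S)}=1-\frac\tau\lambda D_j+R_j .
\end{equation}
The main step is to show that $D_j$ is of constant order and that $R_j$ is small.

\begin{lemma}\label{l:key}
For both $\omega=f$ and $\omega=1$,
\begin{equation}\label{eq:D}
\E_\mu\Big[\omega\sum_{j\in S}(1+D_j^4)\Big]\le Cs,\qquad
\E_\mu\Big[\omega\,|S|\sum_{j\in S}D_j^4\Big]\le Cs(1+s).
\end{equation}
Furthermore,
\begin{equation}\label{eq:R}
\E_\mu\Big[f\sum_{j\in S}R_j^2\Big]\le\frac{Cs}{\lambda^2}\,\big(\eta+\tau^{4/3}\big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
We fix $j$, bound its contribution to each sum, and add the bounds using $\sum_jp_j=s$. Write $S=T\cup j$ with $j\notin T$. We repeatedly use the identities
\begin{equation}\label{eq:poisson}
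\E[c_mN_m\phi(N)]=(1+\tau)\,\E\,\phi(N+e_m),\qquad g(w+te_m)=g(w)\big(1+t\rho_m(w)\big).
\end{equation}

\emph{Step 1: the ratio as an expectation.} By \eqref{eq:poisson}, $f(S)=(1+\tau)\E[\tilde w^T/g(w+c_je_j)]$. Let $\E_T$ denote expectation under the law of $N$ multiplied by $\tilde w^T/g(w+c_je_j)$ and normalized. Then $f(T)/f(S)=\E_T[1+c_j\rho_j(w)]/(1+\tau)$. Since $\tau/(1+\tau)=1/\lambda$, this says that
\begin{equation}\label{eq:ratio}
\frac{f(T)}{f(S)}-1=\frac1\lambda\,\E_T\Big[\frac{p_j}{l_j}\,y_j-1\Big].
\end{equation}

\emph{Step 2: integration by parts.} The fluctuations of $y_j$ can be of order $\sqrt\tau$, so we need the cancellation that occurs in its mean. Applying \eqref{eq:poisson} separately for $m\in T$ and $m\notin T$ gives a discrete form of the formula of \citet{NZ79}:
\[
\E_T\big[c_m(N_m-\one_{[m\in T]})\,\phi(N)\big]=\E_T\big[\gamma_m\,\phi(N+e_m)\big],\qquad
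\gamma_m=\frac{1+\tau}{1+c_m\rho_m(w+c_je_j)} .
\]
Let $x_m=c_m\one_{[m\in T]}$ and $h_m=\gamma_m+\theta-1$. Note that $v_m=c_m(N_m-\one_{[m\in T]})+x_m+\theta-1$. Taking $\phi=1$ and then $\phi=(\B v)_m$, and summing over $m$, we obtain
\[
\E_T[b^\top v]=\E_T[b^\top(x+h)],\qquad
\E_T[v^\top\B v]=\E_T\Big[(x+h)^\top\B v+\sum_m\gamma_mc_m\B_{mm}\Big].
\]
By \eqref{eq:bB}, $b^\top x-\sum_mc_m\B_{mm}=\tau D_j$. Substituting into \eqref{eq:ratio} shows that
\begin{equation}\label{eq:Rformula}
\lambda R_j=\E_T\big[\Phi+x^\top\B v\big],
\end{equation}
where
\[
\Phi=\Big(\frac{p_j}{l_j}-1\Big)y_j+\big(y_j-1+b^\top v-v^\top\B v\big)-b^\top h+h^\top\B v+\sum_m(\gamma_m-1)c_m\B_{mm}.
\]
The variable $\Phi$ depends on $N$ but not on $T$.

\emph{Step 3: returning to the Poisson law.} For an individual $T$, the law $\E_T$ may be far from Poisson, so we average over $T$. Let $\widehat\E$ denote the following joint law. The vector $N$ has its original distribution, and given $N$ the set $T$ has probability $\mu(T\cup j)w^T/\partial_jg(w)$. Since $\tilde w^T/g(w+c_je_j)\le w^T/g(w)$, every $\psi(N,T)\ge0$ satisfies
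\begin{equation}\label{eq:change}
\sum_{T\not\ni j}\mu(T\cup j)f(T\cup j)\,\E_T\psi\ \le\ (1+\tau)\,\widehat\E[\rho_j(w)\psi]\ \le\ 2p_j\,\widehat\E[Y\psi].
\end{equation}
Given $N$, the set $T\cup j$ has law $\mu_w$ conditioned on containing $j$. So $T$ is strongly Rayleigh, and by \eqref{eq:neg},
\begin{equation}\label{eq:margT}
\Pr(m\in T\mid N)\le w_m\rho_m(w)\le Yp_mw_m .
\end{equation}

\emph{Step 4: proof of \eqref{eq:D}.} If $T$ is strongly Rayleigh and $L=\sum_{m\in T}a_m$ with $a_m\in[0,1]$, then expanding $L^q$ and using \eqref{eq:neg} gives $\E L^q\le C_q(1+\E L)^q$. We apply this given $N$ to $\sum_{m\in T}\kappa_{jm}$ and to $|T|$. By \eqref{eq:margT}, their conditional means are at most $Yb^\top w\le Y(1+\Xi)$ and $Yp^\top w$. The $q$th cumulant of $p^\top w$ is at most $C_qs$, so $p^\top w=O_*(1+s)$. Since $|D_j|\le2+2\sum_{m\in T}\kappa_{jm}$, we get $D_j=O_*(1)$ and $|S|=O_*(1+s)$ under $\widehat\E$. Now \eqref{eq:change} gives the case $\omega=f$. For $\omega=1$, use the same moment bound under $\mu$ conditioned on $j\in S$, where the two means are at most $1$ and $s$.

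\emph{Step 5: proof of \eqref{eq:R}.} Let $\zeta=\eta+\tau^{4/3}$. Increasing $w_j$ cannot increase $\rho_m$ or decrease $\partial_mg$. Hence
\[
\frac{y_m}{1+2\tau Y}\le\frac{\rho_m(w+c_je_j)}{p_m}\le y_m .
\]
With \eqref{eq:y}, this shows that for every $m$,
\[
|\gamma_m-1|\le\tau\Big|1-\frac{\rho_m(w+c_je_j)}{l_m}\Big|\le\tau\big(\eta+2Y\Xi+4\tau Y^2\big).
\]
So $\|\gamma-\one\|_\infty$ and $\|h\|_\infty$ are $O_*(\zeta)$. In absolute value, the five terms of $\Phi$ are at most
\[
\eta Y,\qquad Y\Xi^3,\qquad\|h\|_\infty,\qquad\|h\|_\infty\Xi,\qquad2\tau\|\gamma-\one\|_\infty ,
\]
where the fourth bound uses Cauchy--Schwarz for $\B$ and Lemma~\ref{l:spec}(i). Thus $\Phi=O_*(\zeta)$.

It remains to bound $x^\top\B v=\sum_{m\in T}c_m(\B v)_m$. By \eqref{eq:margT}, the vector $\bar x=\widehat\E[x\mid N]$ satisfies $0\le\bar x\le2\tau Yw$. Lemma~\ref{l:spec}(ii) then bounds the conditional mean:
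\[
|\bar x^\top\B v|\le\|\bar x\|_g\,\Xi\le2\tau Y(1+\Xi)\,\Xi .
\]
For the conditional variance we use Lemma~\ref{l:poincare} and $(\B v)_m^2\le\B_{mm}\Xi^2$:
\[
\Var(x^\top\B v\mid N)\le\sum_mYp_mw_m\,c_m^2\,\B_{mm}\Xi^2\le4\tau^2Y\Xi^2\,b^\top w\le4\tau^2Y\Xi^2(1+\Xi).
\]
Since $\tau\Xi=O_*(\tau^{4/3})$, we conclude that $\widehat\E[Y(\Phi+x^\top\B v)^2]\le C\zeta^2$. Jensen's inequality in \eqref{eq:Rformula}, followed by \eqref{eq:change}, proves \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $F=\sqrt f$ and $\varepsilon=\sqrt s\,(\lambda^{-2}+\eta/\lambda)$. Lemma~\ref{l:poincare}, the inequality $|1-\sqrt u|\le|1-u|$ and Lemma~\ref{l:key} give
\[
\Var_\mu F\le\E_\mu\Big[f\sum_{j\in S}\Big(\frac\tau\lambda D_j-R_j\Big)^2\Big]\le C\varepsilon^2 .
\]
Since $\E_\mu F^2\le1$, it follows from \eqref{eq:mass} that
\begin{equation}\label{eq:hell}
\tfrac12\E_\mu(F-1)^2\le1-\E_\mu F\le1-(\E_\mu F)^2=1-\E_\mu f+\Var_\mu F\le C\varepsilon^2 .
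\end{equation}
Finally, $Q\ge\mu f$ implies $\TV(Q,\mu)\le\E_\mu(1-f)_+\le2\,\E_\mu|1-F|\le C\varepsilon$.
\end{proof}

\section{Optimality of the pool size}\label{s:lower}

We prove Theorem~\ref{t:lower} using $k$ orthogonal copies of a two-dimensional DPP. In each copy, any fluctuation of the weights weakens the repulsion between two directions. The resulting errors accumulate according to a known tensorization bound \citep[see][]{Kon25}, whose short proof is in Appendix~\ref{a:tensor}.

\begin{lemma}\label{l:tensor}
If two product distributions are at total variation distance at least $t$ in each of $m\ge1$ coordinates, then their distance is at least $c_0\min\{1,t\sqrt m\}$ and at least $1-2e^{-mt^2/8}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $\Lambda=2r/k\ge2$ and $M=\lceil200\Lambda\rceil$. Take unit vectors $u,u'\in\R^2$ with $(u^\top u')^2=\frac12$. A \emph{block} consists of $M$ rows equal to $u/\sqrt M$ and $M$ rows equal to $u'/\sqrt M$. Let $\X$ be the direct sum of $k$ blocks.

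Both $\mu$ and $\E\mu_w$ are products over the blocks. In at least $k/2$ blocks, the expected number of positive weights is at most $\Lambda$. Fix such a block, and let $t$ be the total variation distance between the two distributions on it. By Lemma~\ref{l:tensor}, it suffices to show that $t\ge c_0/\Lambda^2$. We may assume $t\le1/100$.

Let $W$ and $W'$ be the average weights of the copies of $u$ and of $u'$. They are independent. Given the weights, the sample contains neither direction, only $u$, only $u'$, or both, with probabilities
\[
\frac1\Delta,\quad\frac W\Delta,\quad\frac{W'}\Delta,\quad\frac{WW'}{2\Delta},\qquad\text{where }\Delta=\Delta(W,W')=1+W+W'+\tfrac12WW' .
\]
Denote their expectations by $P_{00},P_{10},P_{01},P_{11}$. Under $\mu$ the four probabilities are $\frac27,\frac27,\frac27,\frac17$. Hence $s=6k/7$, and $\Gamma=2P_{00}P_{11}-P_{10}P_{01}$ satisfies $\Gamma\le6t$.

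\emph{Fluctuations make $\Gamma$ positive.} Take independent copies $W_1,W_2$ of $W$ and $W_1',W_2'$ of $W'$. Write $\Delta_{ab}=\Delta(W_a,W_b')$ and $J=(W_2-W_1)(W_2'-W_1')$. Direct expansion gives
\[
\E\frac J{\Delta_{11}\Delta_{22}}=2\Gamma=-\E\frac J{\Delta_{12}\Delta_{21}},\qquad
\Delta_{12}\Delta_{21}-\Delta_{11}\Delta_{22}=\frac J2 .
\]
Let $U=W/(1+W)$ and $U'=W'/(1+W')$. Since $\Delta\le(1+W)(1+W')$,
\begin{equation}\label{eq:Gamma}
\Gamma=\frac18\,\E\frac{J^2}{\Delta_{11}\Delta_{12}\Delta_{21}\Delta_{22}}
\ge\frac18\,\E(U_2-U_1)^2\;\E(U_2'-U_1')^2=\frac12\Var(U)\Var(U').
\end{equation}

\emph{Sparse weights must fluctuate.} Call a copy $i$ of $u$ \emph{light} if $\Pr(w_i>0)\le\frac12$. At most $2\Lambda\le M/100$ copies are not light. Put
\[
V=\sum_{i\text{ light}}\frac{w_i}{M(1+W)},\qquad Z=\sum_{i\text{ light}}\one_{[w_i>0]} .
\]
Then $0\le V\le1$ and $\Var Z\le\Lambda$. Because $\Delta\ge(1+W)(1+W'/2)$, the conditional probability of selecting a light copy is at most $V$, and that of selecting no copy of $u$ is at most $2(1-U)$. Under $\mu$ these two events have probabilities at least $0.99\cdot\frac37$ and exactly $\frac47$. As $t\le1/100$, we get $\E V\ge\frac25$ and $\E[1-U]\ge\frac14$.

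Let $U^{(i)}$ be the value of $U$ after setting $w_i=0$. It is independent of $w_i$, and $U-U^{(i)}$ vanishes when $w_i=0$. By concavity, $U-U^{(i)}\ge w_i/(M(1+W)^2)$. So, with $\sigma^2=\Var U$,
\[
\sigma\sqrt\Lambda\ge\Cov(U,Z)=\sum_{i\text{ light}}\Pr(w_i=0)\,\E\big[U-U^{(i)}\big]\ge\frac12\E\big[V(1-U)\big]\ge\frac12\Big(\frac1{10}-\sigma\Big).
\]
Thus $\Var U\ge1/(900\Lambda)$, and the same holds for $U'$. Now \eqref{eq:Gamma} gives $t\ge\Gamma/6\ge c_0/\Lambda^2$.
\end{proof}

\begin{remark}\upshape
The term $\eta/\lambda$ in Theorem~\ref{t:upper} is also sharp. Take $\X=\I$ and $l_i=p_i/(1+\eta)$, and let $a=(\tilde w_i-1)/2\ge-\frac12$. Then $\E a=\tau/2$ and $\E a^2=(1+\eta)\tau/2+O(\tau^2)$, while $\E a^3$ and $\E a^4$ are $O(\tau^2)$. Hence
\[
\Pr(i\notin S)=\tfrac12\E(1+a)^{-1}=\tfrac12+\eta\tau/4+O(\tau^2).
\]
For $\eta\ge C/\lambda$, Lemma~\ref{l:tensor} gives $\TV(Q,\mu)\ge c_0\min\{1,\sqrt s\,\eta/\lambda\}$. With only constant-factor estimates of the marginals, the threshold for Algorithm~\ref{alg} is therefore $s^{3/2}$.
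\end{remark}

\appendix

\section{Properties of strongly Rayleigh distributions}\label{a:sr}

\begin{proof}[Proof of Lemma~\ref{l:poincare}]
By the symmetric homogenization theorem of \citet{BBL09}, there is a strongly Rayleigh random subset $\hat S\subseteq[2n]$ of size exactly $n$ such that $\hat S\cap[n]\sim\mu$. Extend $F$ by $F(I)=F(I\cap[n])$, and let $\hat T$ be $\hat S$ with a uniformly random element removed.

The down-up walk moves from $\hat S$ to $\hat T$ and then resamples $\hat S$ given $\hat T$. Homogeneous stable polynomials with nonnegative coefficients are strongly log-concave, so this walk has spectral gap at least $1/n$ \citep{ALOV19}. Its Dirichlet form is $\E\,\Var(F(\hat S)\mid\hat T)$. Therefore
\[
\Var F(\hat S)\le n\,\E\,\Var\big(F(\hat S)\mid\hat T\big)\le n\,\E\big(F(\hat S)-F(\hat T)\big)^2=\E\sum_{j\in\hat S}\big(F(\hat S)-F(\hat S\setminus j)\big)^2 .
\]
The terms with $j>n$ vanish.
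\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:spec}]
The homogenization $G(z_0,z_1,\dots,z_n)=\sum_S\mu(S)z_0^{n-|S|}z^S$ is stable \citep{BBL09}. Write $\hat x=(0,x)$. The real monic polynomial $G(z\one-\hat x)=z^ng(\one-x/z)$ has no zeros with $\mathrm{Im}\,z>0$. So its zeros $\xi_1,\dots,\xi_n$ are real, which gives the first identity.

For $0\le j\le n$, consider $\phi_j(z)=(\partial_jG/G)(z\one-\hat x)$. If $\mathrm{Im}\,z>0$, then $\phi_j(z)$ is the logarithmic derivative, at a point of the upper half-plane, of a univariate polynomial with no zeros there. Hence $\mathrm{Im}\,\phi_j(z)\le0$. A real rational function with this property that vanishes at infinity has only simple real poles, with positive residues. So $\phi_j(z)=\int(z-\xi)^{-1}d\nu_j(\xi)$ for a nonnegative measure $\nu_j$ supported on the $\xi_a$.

By the chain rule, $\sum_{j=0}^n\nu_j=\sum_a\delta_{\xi_a}$. For $j\ge1$ we have $z\phi_j(z)=\rho_j(\one-x/z)$, so $\nu_j$ has mass $p_j$. The remaining displayed claims follow with $\pi_j^x=\nu_j/p_j$.

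Claim (i) holds because $G$ does not vanish when its arguments are all positive or all negative. For (ii), let $\mathcal K$ be the set of $y\in\R^{n+1}$ for which all zeros of $z\mapsto G(z\one-y)$ are positive. This is an open convex cone \citep{Gar59}, and its closure contains the nonnegative orthant. If $z>\alpha(1+\|v\|_g)$, then
\[
z\one-\hat x=\big((z-\alpha)\one-\alpha\hat v\big)+\big(\alpha,\ \alpha(\one+v)-x\big).
\]
The first summand lies in $\mathcal K$ and the second is nonnegative. So the sum lies in $\mathcal K$, and $z$ is not one of the $\xi_a(x)$. By (i), all $\xi_a(x)$ are nonnegative, which completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{l:moment}}\label{a:moment}

Let $P_q(x)=\sum_a\xi_a(x)^q$. These are polynomials in $x$, because $-\log g(\one-zx)=\sum_{q\ge1}z^qP_q(x)/q$ as power series in $z$. Since $g$ is affine in each variable, Lemma~\ref{l:spec} gives
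\[
\sum_{q\ge1}\frac{z^q}q\big(P_q(x+\alpha e_m)-P_q(x)\big)=-\log\Big(1-z\alpha p_m\int\frac{d\pi_m^x}{1-z\xi}\Big).
\]
Comparing coefficients,
\begin{equation}\label{eq:jump}
P_q(x+\alpha e_m)-P_q(x)=\sum_{i=1}^q\frac qi\,(\alpha p_m)^i\sum_{\substack{k_1,\dots,k_i\ge0\\k_1+\dots+k_i=q-i}}\ \prod_{a=1}^i\int\xi^{k_a}\,d\pi_m^x .
\end{equation}
The term $i=1$ equals $\alpha\,\partial_mP_q(x)$. By H\"older's inequality, each product is at most $\int|\xi|^{q-i}d\pi_m^x$ in absolute value.

For $t\in[0,1]$, let $N_m(t)$ be independent Poisson processes with rates $\lambda l_m$, and put $v_m(t)=c_mN_m(t)-(1-\theta)t$. Then $v(0)=0$, and $v(1)$ has the law of $v$. For even $q$, the function $\phi(t)=\E P_q(v(t))$ satisfies
\[
\phi'(t)=\E\sum_m\Big[\lambda l_m\big(P_q(v(t)+c_me_m)-P_q(v(t))\big)-(1-\theta)\,\partial_mP_q(v(t))\Big].
\]
Insert \eqref{eq:jump}. The first-order terms combine to $(\tau+\theta)\partial_mP_q$, and $\tau+\theta\le2\tau^{1/2}$. For $i\ge2$,
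\[
\lambda l_m(c_mp_m)^i\le2p_m(2\tau)^{i-1}\le2^ip_m\tau^{i/2}.
\]
Using $\tau^{i/2}|\xi|^{q-i}\le\xi^q+\tau^{q/2}$ and $\sum_mp_m\pi_m^x\le\sum_a\delta_{\xi_a}$, we obtain
\[
\phi'(t)\le C_q\,\E\sum_mp_m\int\big(\xi^q+\tau^{q/2}\big)\,d\pi_m^{v(t)}\le C_q\big(\phi(t)+s\tau^{q/2}\big).
\]
Since $\phi(0)=0$, Gr\"onwall's inequality gives $\E\,\Xi^q\le\phi(1)\le e^{C_q}s\tau^{q/2}$.\qed

\section{Leading term of the distortion (proof of Theorem~\ref{t:shape})}

Here $\eta=0$, so \eqref{eq:hell} holds with $\varepsilon=\beta$, and $D_j(S)=H(S)-H(S\setminus j)$. In particular, $\Var_\mu H\le Cs$ by Lemma~\ref{l:poincare} and \eqref{eq:D}.

Let $\alpha=\tau/\lambda$, $F=\sqrt f$ and $\Psi=F-\alpha H/2$. With $u_j=f(S\setminus j)/f(S)=1-\alpha D_j+R_j$, we have
\begin{equation}\label{eq:Psi}
\Psi(S)-\Psi(S\setminus j)=F(S)\Big(1-\sqrt{u_j}-\frac{\alpha D_j}2\Big)+\big(F(S)-1\big)\frac{\alpha D_j}2 .
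\end{equation}
For the first term, note that $1-\sqrt u=\frac12(1-u)+\frac12(1-\sqrt u)^2$. Considering which of $|R_j|$ and $|\alpha D_j|$ is larger shows that
\[
(1-\sqrt{u_j})^2\le\min\big\{|1-u_j|,\,(1-u_j)^2\big\}\le2|R_j|+4\alpha^2D_j^2 .
\]
Hence $|1-\sqrt{u_j}-\alpha D_j/2|\le2|R_j|+2\alpha^2D_j^2$, and Lemma~\ref{l:key} gives
\[
\E_\mu\Big[f\sum_{j\in S}\Big(1-\sqrt{u_j}-\frac{\alpha D_j}2\Big)^2\Big]\le Cs\big(\lambda^{-14/3}+\lambda^{-8}\big)\le C\beta^2\lambda^{-2/3}.
\]
For the second term of \eqref{eq:Psi}, use Cauchy--Schwarz, $(F-1)^2\le1+f$, \eqref{eq:hell} and \eqref{eq:D}:
\[
\alpha^2\,\E_\mu\Big[(F-1)^2\sum_{j\in S}D_j^2\Big]
\le\alpha^2\Big(\E_\mu(F-1)^2\cdot\E_\mu\Big[(1+f)\,|S|\sum_{j\in S}D_j^4\Big]\Big)^{1/2}\le C\alpha^2\beta s\le C\beta^3 .
\]
By Lemma~\ref{l:poincare}, $\Var_\mu\Psi\le C\beta^2(\lambda^{-2/3}+\beta)$. Now
\[
f-1-\alpha\bar H=2(\Psi-\E_\mu\Psi)+(F-1)^2-2(1-\E_\mu F),
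\]
so \eqref{eq:hell} yields $\E_\mu|f-1-\alpha\bar H|\le C\beta(\lambda^{-1/3}+\sqrt\beta)$. Replacing $\mu f$ by $Q$ costs $1-\E_\mu f\le C\beta^2$ in $\ell_1$ distance. Replacing $\alpha$ by $\lambda^{-2}$ costs $\tau\lambda^{-2}\,\E_\mu|\bar H|\le C\beta/\lambda$. Both are within the claimed bound.\qed

\section{Proof of Lemma~\ref{l:tensor}}\label{a:tensor}

Call the two distributions $P$ and $P'$. For each of the $m$ coordinates, choose an event $A_i$ depending on that coordinate with $P'(A_i)-P(A_i)\ge t$. Replace the coordinate by a random bit that equals $1$ with probability $(1+\one_{A_i}-P(A_i))/2$. This cannot increase the total variation distance. The bits are independent. They are fair under $P$ and have means at least $(1+t)/2$ under $P'$.

Comparing their sum with $m(\frac12+\frac t4)$ and applying Hoeffding's inequality gives the second bound. For the first, drop one bit if necessary so that $m$ is odd, and take the majority. The probability that it equals $1$ is increasing in each mean. If all means equal $\frac12+a$, the derivative of this probability in $a$ is
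\[
m\binom{m-1}{(m-1)/2}\Big(\frac14-a^2\Big)^{(m-1)/2},
\]
which is at least $c_0\sqrt m$ for $0\le a\le1/(4\sqrt m)$. Integrating from $0$ to $\min\{t/2,\,1/(4\sqrt m)\}$ proves the claim.\qed

\end{document}
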